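# Separating partition inequalities with node types 1 and 2 by packing spanning trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kerivin and Mahjoub proved that the partition inequalities of the survivable network design problem can be separated in polynomial time, over nonnegative vectors, when every node has connectivity type 1 or 2. We give a short proof of this theorem that uses neither submodular minimization nor uncrossing. A fractional packing of spanning trees either reveals a violated inequality, or supplies a few trees such that every violating partition arises by deleting edges from one of them. The best edges to delete are then found by minimum cuts.

*Keywords:* Survivable network; Partition inequalities; Spanning tree packing; Minimum cut

## 1. Introduction

Let $G=(V,E)$ be a graph with $n$ nodes, $m$ edges and a cost on each edge, and let each node $v$ have a *connectivity type* $r(v)$. The *survivable network design problem* asks for a cheapest subgraph that joins any two nodes $u,v$ by $\min\{r(u),r(v)\}$ edge-disjoint paths. We deal with the case $r\in\{1,2\}^V$, where the network must be connected and the nodes of type 2 must stay connected to each other after any single edge fails.

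Cutting plane algorithms for this problem use the partition inequalities of Grötschel, Monma and Stoer [11]. Kerivin and Mahjoub [13] showed that for $r\in\{1,2\}^V$ these can be separated in polynomial time. They minimize a submodular function defined through a Dilworth truncation, so that each evaluation of the function is itself an optimization over partitions. Barahona and Kerivin [4] later reduced the problem to submodular flows, and from there to $O(n^4)$ minimum cuts. More recently, Bérczi et al. [5] treated partitions that separate two given nodes, for general submodular functions.

Our proof rests on the fact that the nodes of type 2 raise the right-hand side of an inequality by only one. If a vector satisfies the inequalities without this increase, it dominates a convex combination of spanning trees. These trees cross a violating partition with $p$ classes fewer than $p$ times on average. One of them therefore crosses it exactly $p-1$ times, and so is connected on every class. On a fixed tree, the search for such a partition is a minimum cut problem.

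Averaging over a tree packing is the idea of Karger's minimum cut algorithm [12]. Thorup [17] and Chekuri et al. [6] applied it to minimum $k$-cuts. In those papers the number of tree edges to delete is bounded for fixed $k$, and one can enumerate the choices. Here it is unbounded, and we select the edges with the network of Rhys [15] and Balinski [1]. We have not seen this combination applied to partition inequalities before.

Section 2 defines the inequalities. Section 3 recalls the tree packing theorem, with a proof. Section 4 contains the separation algorithm.

## 2. Partition inequalities

Fix $r\in\{1,2\}^V$ and let $U$ be the set of nodes of type 2. For a partition $\pi$ of $V$ into nonempty classes, let $|\pi|$ be the number of classes and $\delta(\pi)$ the set of edges whose ends lie in different classes. We say that $\pi$ *splits* $U$ if at least two classes meet $U$. This is the condition $I_2\neq\emptyset$ of [13]. Writing $x(A)=\sum_{e\in A}x(e)$, the *partition inequality* of $\pi$ is

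$$
x(\delta(\pi))\ \geqslant\
\begin{cases}
|\pi| & \text{if $\pi$ splits $U$,}\\
|\pi|-1 & \text{otherwise.}
\end{cases}
\tag{2.1}
$$

Given $\bar x\in\mathbb{Q}_+^E$, the *separation problem* is to find an inequality (2.1) violated by $\bar x$, or to conclude that there is none. Nonnegativity is the usual assumption, since the constraints $x(e)\geqslant 0$ are checked directly. It is also implicit in [13], where it makes the cut function submodular.

When $U=\emptyset$, the system becomes

$$
x(\delta(\pi))\geqslant|\pi|-1\qquad\text{for every partition $\pi$ of $V$.}
\tag{2.2}
$$

Cunningham [8] and Barahona [2] gave separation algorithms for (2.2). Whatever $U$ is, a partition that violates (2.2) also violates (2.1).

## 3. Packings of spanning trees

We regard a spanning tree $T$ as a set of edges, with incidence vector $\chi^T$. The following is the fractional, algorithmic form of the theorem of Tutte [18] and Nash-Williams [14]; see [3,9]. It does not involve the node types. For completeness we include the standard derivation from Kruskal's algorithm and linear programming.

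**Theorem 3.1.** *Given $\bar x\in\mathbb{Q}_+^E$, one can find in polynomial time either*

(a) *a partition $\pi$ with $\bar x(\delta(\pi))<|\pi|-1$, or*

(b) *spanning trees $T_1,\dots,T_k$ and numbers $\lambda_1,\dots,\lambda_k>0$ such that $\sum_j\lambda_j=1$ and $\sum_j\lambda_j\chi^{T_j}\leqslant\bar x$, where $k\leqslant m$ if $n\geqslant2$.*

**Proof.** The case $n=1$ is trivial, and if $G$ is disconnected its components give (a). Otherwise consider the dual pair of linear programs

$$
\max\Big\{\sum_T\lambda_T \;:\; \sum_T\lambda_T\chi^T\leqslant\bar x,\ \lambda\geqslant0\Big\}
=\min\big\{\bar x^{\top}w \;:\; w(T)\geqslant1\text{ for all }T,\ w\geqslant0\big\},
$$

where $T$ ranges over the spanning trees. The constraints on $w$ are separated by computing a minimum spanning tree. Hence the ellipsoid method [10, Section 6.5] finds in polynomial time an optimal $w$ and a basic optimal $\lambda$, which has at most $m$ nonzero entries. If the optimum is at least 1, scaling $\lambda$ gives (b).

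Suppose the optimum is less than 1. For $\theta\geqslant0$, let $\pi_\theta$ be the partition into components of $(V,\{e:w(e)\leqslant\theta\})$. All edges of $\delta(\pi_\theta)$ have weight greater than $\theta$, and the tree $T$ built by Kruskal's algorithm has exactly $|\pi_\theta|-1$ edges of weight greater than $\theta$. Thus

$$
\int_0^\infty\bar x(\delta(\pi_\theta))\,d\theta\ \leqslant\ \bar x^{\top}w\ <\ 1\ \leqslant\ w(T)\ =\ \int_0^\infty(|\pi_\theta|-1)\,d\theta .
$$

So one of the at most $n$ distinct partitions $\pi_\theta$ gives (a). □

The ellipsoid method can be avoided. Outcome (a) is detected by the algorithms of [2,8], and the packing is computed by the combinatorial algorithms of Barahona [3] or Gabow and Manu [9].

## 4. Separation of partition inequalities

Fix $\bar x\in\mathbb{Q}_+^E$. For a spanning tree $T$ and a set $F\subseteq T$, let $\pi(T,F)$ be the partition of $V$ into the components of $(V,T\setminus F)$. It has $|F|+1$ classes.

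**Lemma 4.1.** *Let $T_1,\dots,T_k$ be as in Theorem 3.1(b). Every partition $\pi$ with $\bar x(\delta(\pi))<|\pi|$ equals $\pi(T_j,F)$ for some $j$ and some $F\subseteq T_j$.*

**Proof.** We have

$$
\sum_j\lambda_j\,|T_j\cap\delta(\pi)|\ \leqslant\ \bar x(\delta(\pi))\ <\ |\pi| .
$$

So for some $j$ the set $F=T_j\cap\delta(\pi)$ has at most $|\pi|-1$ edges. Then $\pi(T_j,F)$ refines $\pi$ and has at most $|\pi|$ classes. Hence it equals $\pi$. □

**Lemma 4.2.** *Let $T$ be a spanning tree and $a\in T$. One minimum cut computation minimizes $\bar x(\delta(\pi))-|\pi|$ over the partitions $\pi=\pi(T,F)$ with $a\in F\subseteq T$.*

**Proof.** For $e\in E$, let $P_e$ be the edge set of the path in $T$ between the ends of $e$. Then $e\in\delta(\pi(T,F))$ if and only if $P_e$ meets $F$.

Build a network with a source $s$, a sink $t$, a node $u_f$ for each $f\in T$, and a node $v_e$ for each $e\in E$. Its arcs are

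- $(s,u_f)$ for $f\in T$, of capacity $\infty$ if $f=a$ and $1$ otherwise;
- $(u_f,v_e)$ for $f\in P_e$, of capacity $\infty$;
- $(v_e,t)$ for $e\in E$, of capacity $\bar x(e)$.

Let $S$ be the source side of an $s$–$t$ cut, and put $F=\{f:u_f\in S\}$ and $\pi=\pi(T,F)$. The cut has finite capacity exactly when $a\in F$ and $v_e\in S$ for all $e\in\delta(\pi)$. Since $\bar x\geqslant0$, for given $F$ it is cheapest to put no other $v_e$ in $S$. The capacity is then

$$
(n-1-|F|)+\bar x(\delta(\pi))\ =\ n+\bar x(\delta(\pi))-|\pi| .
$$

A minimum cut therefore gives an optimal $F$. □

We can now prove the theorem of Kerivin and Mahjoub [13, Theorem 4.2].

**Theorem 4.3.** *For $r\in\{1,2\}^V$ and $\bar x\in\mathbb{Q}_+^E$, inequalities (2.1) can be separated in polynomial time. One application of Theorem 3.1 and at most $m(n-1)$ minimum cut computations suffice.*

**Proof.** Use the following algorithm.

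*Step 1.* Apply Theorem 3.1. In case (a), return the partition found.

*Step 2.* In case (b), apply Lemma 4.2 to every tree $T_j$ and every edge $a$ that lies on a path of $T_j$ between two nodes of $U$. If one of the resulting partitions has $\bar x(\delta(\pi))<|\pi|$, return it. Otherwise report that no inequality is violated.

A partition returned in Step 1 violates (2.2), and hence (2.1). A partition returned in Step 2 splits $U$, by the choice of $a$, so it too violates (2.1).

Conversely, suppose Step 2 is reached and some $\pi$ violates (2.1). Every spanning tree has at least $|\pi|-1$ edges in $\delta(\pi)$, so (b) implies $\bar x(\delta(\pi))\geqslant|\pi|-1$. Therefore $\pi$ splits $U$ and $\bar x(\delta(\pi))<|\pi|$. By Lemma 4.1, $\pi=\pi(T_j,F)$ for some $j$ and $F$. Take two nodes of $U$ in different classes. The path joining them in $T_j$ contains an edge $a\in F$. For the pair $(T_j,a)$, the minimum in Lemma 4.2 is negative, so Step 2 returns a partition.

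Finally, there are at most $m(n-1)$ pairs $(T_j,a)$, and each network has $n+m+1$ nodes. □

**Remark 4.4.** Separation does not require a *most* violated inequality, but a change in Step 1 gives one. Add edges of value zero to make $G$ connected, and let

$$
\Delta=\max_\pi\big(|\pi|-1-\bar x(\delta(\pi))\big)\geqslant0 .
$$

For a matroid on $E$ with rank function $\rho$, Cunningham's algorithm [7] (see also [16, Chapter 40]) finds in polynomial time a convex combination $y\leqslant\bar x$ of incidence vectors of independent sets, together with a set $A$ such that $y(E)=\rho(A)+\bar x(E\setminus A)$. Apply it to the forests of $G$, and let $\pi_0$ be the partition into components of $(V,A)$. Every partition satisfies $y(E)\leqslant n-|\pi|+\bar x(\delta(\pi))$, and equality holds for $\pi_0$. So $\pi_0$ attains $\Delta$, and $y(E)=n-1-\Delta$.

Extend each forest to a spanning tree $T_j$, keeping its coefficient $\lambda_j$. This adds a total of $\Delta$ to $y$, so for every $\pi$,

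$$
\sum_j\lambda_j\,|T_j\cap\delta(\pi)|\leqslant\bar x(\delta(\pi))+\Delta .
$$

If $\pi$ violates (2.1) by more than $\Delta$, then $\pi$ splits $U$ and the right-hand side is less than $|\pi|$. The proof of Lemma 4.1 then applies to $\pi$. Hence the largest violation is attained by $\pi_0$ or by one of the partitions that Step 2 computes from these trees.

The arguments of [4,5,13] also minimize $\bar x(\delta(\pi))-|\pi|$ over all partitions splitting $U$, even when the minimizer is not a most violated inequality. Our argument does not address that problem, which separation does not need. Theorem 4.3 and the ellipsoid method [10] suffice to optimize in polynomial time over the relaxation given by (2.1) and $0\leqslant x\leqslant1$, for any $r\in\{1,2\}^V$.

## References

[1] M.L. Balinski, On a selection problem, Management Sci. 17 (1970) 230–231.

[2] F. Barahona, Separating from the dominant of the spanning tree polytope, Oper. Res. Lett. 12 (1992) 201–203.

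[3] F. Barahona, Packing spanning trees, Math. Oper. Res. 20 (1995) 104–115.

[4] F. Barahona, H. Kerivin, Separation of partition inequalities with terminals, Discrete Optim. 1 (2004) 129–140.

[5] K. Bérczi, K. Chandrasekaran, T. Király, D.P. Szabo, $\{s,t\}$-separating principal partition sequence of submodular functions, arXiv:2510.25664, 2025.

[6] C. Chekuri, K. Quanrud, C. Xu, LP relaxation and tree packing for minimum $k$-cuts, arXiv:1808.05765, 2018.

[7] W.H. Cunningham, Testing membership in matroid polyhedra, J. Combin. Theory Ser. B 36 (1984) 161–188.

[8] W.H. Cunningham, Optimal attack and reinforcement of a network, J. ACM 32 (1985) 549–561.

[9] H.N. Gabow, K.S. Manu, Packing algorithms for arborescences (and spanning trees) in capacitated graphs, Math. Program. 82 (1998) 83–109.

[10] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

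[11] M. Grötschel, C.L. Monma, M. Stoer, Facets for polyhedra arising in the design of communication networks with low-connectivity constraints, SIAM J. Optim. 2 (1992) 474–504.

[12] D.R. Karger, Minimum cuts in near-linear time, J. ACM 47 (2000) 46–76.

[13] H. Kerivin, A.R. Mahjoub, Separation of partition inequalities for the (1,2)-survivable network design problem, Oper. Res. Lett. 30 (2002) 265–268.

[14] C.St.J.A. Nash-Williams, Edge-disjoint spanning trees of finite graphs, J. London Math. Soc. 36 (1961) 445–450.

[15] J.M.W. Rhys, A selection problem of shared fixed costs and network flows, Management Sci. 17 (1970) 200–207.

[16] A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, Berlin, 2003.

[17] M. Thorup, Minimum $k$-way cuts via deterministic greedy tree packing, in: Proceedings of the 40th ACM Symposium on Theory of Computing, 2008, pp. 159–166.

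[18] W.T. Tutte, On the problem of decomposing a graph into $n$ connected factors, J. London Math. Soc. 36 (1961) 221–230.
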